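# Equivalence and singularity of log Gaussian Cox processes with bounded variance

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Two log Gaussian Cox processes with a common reference measure and bounded variance functions are shown to have either equivalent or mutually singular distributions. No stationarity, smoothness or decay of correlations is assumed, and the statement fails without the variance bound. When the mean functions are also bounded, equivalence holds exactly when it holds for two explicit Gaussian processes. These are obtained by adding white noise and half the kriging variance to the log intensities. Under the same bounds the tail σ-field of the point process is identified.

*Key words*: Brascamp–Lieb inequality; Cox processes; Feldman–Hájek dichotomy; Hellinger distance; kriging; pair correlation function; tail σ-field.

AMS 2020 subject classification: Primary 60G55, 60G30. Secondary 62M30.

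## 1 Introduction

A log Gaussian Cox process is a Poisson process whose log intensity is a Gaussian random field (Coles and Jones, 1991; Møller *et al.*, 1998). Møller *et al.* (1998) showed that its intensity $\rho$ and pair correlation function $g$ determine its distribution, and based their statistical methods on this fact. In practice there is usually only one point pattern. It is therefore important to know which models can be told apart from a single realization. Certain discrimination is possible when the distributions are singular, whereas no event of positive probability rules out either model when they are equivalent.

For Gaussian fields these are the only possibilities (Feldman, 1958; Hájek, 1958), a fact which underlies much of the theory of spatial interpolation (Stein, 1999). In this paper we obtain the corresponding theory for log Gaussian Cox processes with bounded variance functions:

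(i) Two such processes with a common reference measure are equivalent or singular.

(ii) If the means are bounded too, they are equivalent if and only if their *Gaussian companions* are. The companion is the log intensity plus white noise, shifted by half the kriging variance.

(iii) If in addition the covariance operators are bounded, the criterion is that $\log(\rho_1/\rho_0)$ and $\log(g_1/g_0)$ are square integrable.

(iv) For bounded means, the tail σ-field is generated by an explicit space of linear functionals of the Gaussian field.

For Poisson processes with positive intensities the dichotomy is classical; see Brown (1971), whose result parallels that of Kakutani (1948). Distinct stationary ergodic processes are singular, so Theorem 3 of Møller *et al.* (1998) settles the stationary case with decaying correlations. Equivalent Gaussian fields give equivalent Cox processes, an observation used by Zhang (2004) for spatial mixed models, but the converse is false. General criteria in terms of Hellinger processes (Jacod and Shiryaev, 2003, Chapter IV) involve conditional intensities, which have no closed form here, and they do not by themselves give a zero-one law. We know of no earlier dichotomy for the present class.

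Our proofs use two known features of the model: the posterior is log-concave (Møller *et al.*, 1998, Section 8), and the Palm distributions are again log Gaussian Cox (Coeurjolly *et al.*, 2017).

Section 2 introduces the companions. Section 3 contains the estimates needed on a window of finite measure. Tail events are treated in Section 4, and the main theorems are proved in Section 5. Section 6 gives examples. One inequality is deferred to the Appendix.

## 2 Log Gaussian Cox processes and their Gaussian companions

Let $m$ be a σ-finite measure on a standard Borel space $S$, for instance Lebesgue measure on $\mathbb R^d$. Fix sets $S_n\uparrow S$ of finite measure. We consider jointly measurable Gaussian fields
$$Y(s)=\mu(s)+a(s)\cdot W,$$
where $W$ is a sequence of independent standard normal variables, and $\mu:S\to\mathbb R$ and $a:S\to\ell^2$ are measurable. The covariance function is $c(s,t)=a(s)\cdot a(t)$.

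Given $Y$, the log Gaussian Cox process $X$ with parameters $(\mu,c)$ is Poisson with intensity measure $\Lambda m$, where $\Lambda=e^Y$. Thus $\rho(s)=e^{\mu(s)+c(s,s)/2}$ and $g=e^c$. Unless otherwise stated we assume that, for some $B\ge1$,
$$|\mu(s)|\le B,\qquad c(s,s)\le B. \tag{1}$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $B$ and on any indicated subscripts.

Put $(au)(s)=a(s)\cdot u$, $a^*\varphi=\int\varphi a\,dm$ and $C=aa^*$. Kernels are identified with integral operators, $\operatorname{diag}q(s)=q(s,s)$, and $\|\cdot\|$ is the $L^2$ or Hilbert–Schmidt norm. A *test function* is an element of $L^2(m)$ vanishing outside some $S_n$. A *test kernel* is a finite sum of tensor products of test functions. Define
$$\|\varphi\|_+^2=\|\varphi\|^2+|a^*\varphi|^2,\qquad \|f\|_-=\sup\Big\{\int f\varphi\,dm:\ \|\varphi\|_+\le1\Big\},$$
where $\varphi$ ranges over test functions. The same symbols denote the Hilbert tensor norm on test kernels and its dual.

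Let $\mathcal W$ be white noise on $L^2(m)$, independent of $(X,Y)$. Let $T(s,t)$ be the conditional covariance of $Y$ given all the variables $\int\varphi Y\,dm+\mathcal W(\varphi)$. The *kriging variance* is $v=\operatorname{diag}T$, and the *companion* of $X$ is the Gaussian process
$$Z(\varphi)=\int\varphi\,(Y+v/2)\,dm+\mathcal W(\varphi). \tag{2}$$
It has mean function $\bar\mu=\mu+v/2$, and $\operatorname{Var}Z(\varphi)=\|\varphi\|_+^2$.

If $m$ is finite, put $R=(I+C)^{-1}$. Then $\|f\|_-=\|R^{1/2}f\|$ and $\|k\|_-=\|R^{1/2}kR^{1/2}\|$. Moreover,
$$R=I-T,\qquad T(s,t)=a(s)\cdot(I+a^*a)^{-1}a(t),\qquad \|T(s,\cdot)\|_+^2\le B.$$
The first formula defines the pointwise action of $R$ on functions and kernels. For infinite $m$, martingale convergence shows that $T$ is the pointwise limit of the kernels belonging to $S_n$.

For two processes $X_0,X_1$ with laws $P_0,P_1$, write
$$h=\mu_1-\mu_0,\qquad k=c_1-c_0,\qquad \ell=\log(\rho_1/\rho_0)=h+\tfrac12\operatorname{diag}k,$$
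$$\Delta^2=\|\bar\mu_1-\bar\mu_0\|_-^2+\|k\|_-^2 .$$
Unlabelled norms and operators refer to model 0. By the Feldman–Hájek theorem (see Bogachev, 1998, Sections 2.7 and 6.4), $Z_0$ and $Z_1$ are equivalent if $\Delta$ is finite for both orderings of the models, and singular otherwise.

A *decomposition* of a symmetric kernel $k$ is a pointwise identity
$$k(s,t)=q(s,t)+b(s)\cdot a(t)+a(s)\cdot b(t)+a(s)\cdot Aa(t) \tag{3}$$
with $q$ and $A$ symmetric. Its *size* is $(\|q\|^2+2\|b\|^2+\|A\|^2)^{1/2}$. The map $\theta\mapsto(\theta,\theta a,a^*\theta,a^*\theta a)$ is isometric for $\|\cdot\|_+$, so by the Riesz theorem the least size equals $\|k\|_-$. Similarly, $\|f\|_-^2$ is the least value of $\|\eta\|^2+|e|^2$ with $f=\eta+ae$.

**Lemma 1.** *Let (3) have size $\sigma$.*

*(a) If $m$ is finite, then $\|\operatorname{diag}(RkR)-\operatorname{diag}q\|\lesssim\sigma$.*

*(b) If $k=c_1-c_0$ and the two norms $\|\cdot\|_+$ agree within a factor $\kappa$, then $\|v_1-v_0-\operatorname{diag}q\|\lesssim_\kappa\sigma$.*

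*Proof.* (a) We have $RqR-q=-TqR-qT$, and the rows of $T$ have norm at most $\sqrt B$. So the diagonal of this kernel has norm $O(\|q\|)$. Since $|(Ra)(s)|\le\sqrt B$, the other terms of (3) contribute $O(\|Rb\|+\|RaA\|)=O(\sigma)$.

(b) By Fatou's lemma we may take $m$ finite. Then
$$T_1-T_0=R_0kR_1=R_0kR_0-R_0kR_1kR_0 .$$
The diagonal of the last product lies between $0$ and $\kappa^2\omega(s)^2$, where $\omega(s)=\|(R_0k)(s,\cdot)\|_-$. Now $\|\omega\|\le\|k\|_-\le\sigma$, while
$$\omega(s)\le\|k(s,\cdot)\|_-+\|kT_0(s,\cdot)\|_-\lesssim_\kappa1 .$$
Together with (a) this proves (b). □

## 3 Estimates on a window of finite measure

**3.1 Fisher information:** In this subsection $S$ is finite, all its points have positive mass, and $c$ is positive definite. We take $W\in\mathbb R^{|S|}$, so that $a$ is invertible.

Let $F_x(y)$ be the probability of the count vector $x$ for independent Poisson variables with means $\lambda_s=e^{y(s)}m(s)$. Then $p(x)=P(X=x)=EF_x(Y)$. Along the line $(\mu+\varepsilon h,c+\varepsilon k)$, the $j$th derivative of $p(x)$ is $E\mathcal L^jF_x(Y)$, where
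$$\mathcal L=\sum_s h(s)\frac{\partial}{\partial y(s)}+\frac12\sum_{s,t}k(s,t)\frac{\partial^2}{\partial y(s)\partial y(t)} .$$
Take any decomposition (3), and any $\eta,e$ with $h+\frac12\operatorname{diag}q=\eta+ae$. With $D=\sum_sa(s)\,\partial/\partial y(s)$ and $\partial_s=\partial/\partial\lambda_s$,
$$\mathcal L=e\cdot D+\tfrac12D\cdot AD+\sum_s(\eta(s)+b(s)\cdot D)\lambda_s\partial_s+\tfrac12\sum_{s,t}q(s,t)\lambda_s\lambda_t\partial_s\partial_t . \tag{4}$$

Consider an operator of the form
$$\sum\tau(i_1,\dots,i_l,s_1,\dots,s_j)\,D_{i_1}\cdots D_{i_l}\,\lambda_{s_1}\cdots\lambda_{s_j}\partial_{s_1}\cdots\partial_{s_j}. \tag{5}$$
The $\lambda$-derivatives multiply $F_x$ by a $j$-fold compensated Poisson integral. Under the expectation, Gaussian integration by parts turns the $D$'s into a Hermite polynomial in $W$. By the Poisson isometry (Last and Penrose, 2011), the Cauchy–Schwarz inequality and the equivalence of moments of Gaussian polynomials, the resulting multiplier has second moment $\lesssim_{j,l}\|\tau\|^2$.

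In particular the score $p'/p$ equals $E[Q\mid X]$, where
$$Q=e\cdot W+\tfrac12(W\cdot AW-\operatorname{tr}A)+N(\eta+bW)+\tfrac12N_2(q). \tag{6}$$
Here $N=X-\Lambda m$, $N(\varphi)=\sum_s\varphi(s)N(s)$, and
$$N_2(q)=\sum_{s,t}q(s,t)N(s)N(t)-\sum_sq(s,s)X(s).$$
The conditions on the coefficients involve neither $m$ nor $\mu$. Hence the same coefficients may be used after multiplying $\Lambda$ by a positive deterministic function.

The *canonical* coefficients are
$$q=RkR,\quad b=qa,\quad A=a^*qa,\quad \eta=R(h+\tfrac12\operatorname{diag}q),\quad e=a^*\eta .$$
For these, $\|\eta\|^2+|e|^2+\|q\|^2+2\|b\|^2+\|A\|^2$ equals
$$G=\|h+\tfrac12\operatorname{diag}(RkR)\|_-^2+\|k\|_-^2 .$$

We shall repeatedly use the inequality of Brascamp and Lieb (1976): under a density $e^{-U}$ with $\nabla^2U>0$, one has $\operatorname{Var}F\le E[\nabla F\cdot(\nabla^2U)^{-1}\nabla F]$. For the posterior of $W$ the Hessian is $I+a^*\Lambda a$. Hence
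$$\operatorname{Var}(F\mid X)\le E\big[|\nabla F|_\Lambda^2\mid X\big], \tag{7}$$
where
$$|y|_\Lambda^2=y\cdot(I+a^*\Lambda a)^{-1}y=\min\Big\{|u|^2+\int\psi^2\Lambda^{-1}dm:\ y=u+a^*\psi\Big\}.$$

**Proposition 1.** *The Fisher information $\mathcal I=\sum_xp'(x)^2/p(x)$ satisfies $\mathcal I\asymp G$.*

*Proof.* The canonical coefficients give $\mathcal I\le EQ^2\lesssim G$. Let $\Pi$ be the spectral projection of $C$ for $[0,K_0]$. We show here that, for a suitable $K_0=K_0(B)$,
$$G\lesssim\mathcal I+\|\Pi k\Pi\|^2. \tag{8}$$
In the Appendix we show that, for every $\delta>0$,
$$\|\Pi k\Pi\|^2\le O_\delta(\mathcal I)+\delta G. \tag{9}$$
These two inequalities give the proposition.

Both $\sqrt G$ and $\sqrt{\mathcal I}$ are seminorms in $(h,k)$. Both are $O(\|\Pi k\Pi\|)$ in the direction $(-\frac12\operatorname{diag}(R\Pi k\Pi R),\Pi k\Pi)$. To prove (8) we may therefore assume that $\Pi k\Pi=0$. Then
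$$k=\beta a^*+a\beta^*,\qquad \beta=(\Pi+\tfrac12\Pi^\perp)k\Pi^\perp(a^*)^{-1}.$$
Use the coefficients $q=0$, $b=R\beta$, $A=A_1+A_1^*$ with $A_1=a^*b$, $\eta=Rh$ and $e=a^*\eta$. Put $\varphi=\eta+bW$ and $G'=E\|\varphi\|_+^2$. By Lemma 1(a), $G\lesssim G'$.

Now $Q=W\cdot a^*\varphi-\operatorname{tr}A_1+N(\varphi)$, and $\operatorname{tr}A_1^2=\frac14\operatorname{tr}(R\Pi^\perp k\Pi^\perp)^2\ge0$. Hence
$$EQ^2\ge E\Big[|a^*\varphi|^2+\int\Lambda\varphi^2dm\Big].$$
Further, $\nabla Q=a^*\varphi-a^*(\Lambda\varphi)+r$, where $r=A_1^*W+N(b)$ belongs to the spectral subspace of $a^*a$ for $(K_0,\infty)$. Thus $r=a^*\psi$ with $\psi(s)=w_s\cdot r$, for deterministic vectors $w_s$ satisfying $\int w_sw_s^*\,dm\le I/K_0$. It follows that
$$E|r|_\Lambda^2\lesssim\int\big(|A_1w_s|^2+\|bw_s\|^2\big)dm(s)\le G'/K_0 .$$
Also $E|a^*\varphi-a^*(\Lambda\varphi)|_\Lambda^2\lesssim G'$. Since $\mathcal I=EQ^2-E\operatorname{Var}(Q\mid X)$, (7) gives $\mathcal I\ge EV-O(K_0^{-1/2}G')$, where
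$$V=|a^*\varphi|^2+\int\Lambda\varphi^2dm-|a^*\varphi-a^*(\Lambda\varphi)|^2_\Lambda=\min_u\Big\{|a^*\varphi-u|^2+\int\Lambda(\varphi+au)^2dm\Big\}.$$
For every $u$ we have $\|\varphi\|_+^2=a^*\varphi\cdot(a^*\varphi-u)+\int\varphi(\varphi+au)\,dm$. By the Cauchy–Schwarz inequality,
$$G'^2\le EV\cdot E\Big[|a^*\varphi|^2+\int\varphi^2\Lambda^{-1}dm\Big]\lesssim G'\,EV .$$
Hence $\mathcal I\gtrsim G'$ for large $K_0$. □

**3.2 Hellinger distance:** Let $H^2=\int(\sqrt{dP_1}-\sqrt{dP_0})^2$. For Gaussian measures, total variation estimates of the following type are given by Barsov and Ul'yanov (1987) and Devroye *et al.* (2018).

**Proposition 2.** *If $m$ is finite and both models satisfy (1), then $H\asymp\min(1,\Delta)$. In particular $H\lesssim\|\ell\|+\|k\|$.*

*Proof.* The last assertion follows from the first. We may assume $\|k\|\le\frac12$, and then Lemma 1(b) applies with $q=k$.

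Average $\mu_i$ and $a_i$ over the cells of increasing finite partitions generating the σ-field. The averages converge in $L^2(m)$, so the values of $\Delta$ converge. The intensities converge in $L^1(P\otimes m)$, so the laws converge in total variation. Cell counts are sufficient in the averaged models. We may thus take $S$ finite and, by continuity, $c_0$ and $c_1$ positive definite.

Suppose $\Delta\le\frac12$, and join the models by the segment $(\mu_0+\varepsilon h,c_0+\varepsilon k)$. The norms $\|\cdot\|_+$ are uniformly equivalent along it. Lemma 1(b), applied between $\varepsilon$ and each endpoint, gives $\|v_1-v_0-\operatorname{diag}(R_\varepsilon kR_\varepsilon)\|\lesssim\|k\|_-$. By Proposition 1,
$$\mathcal I_\varepsilon\asymp G_\varepsilon\asymp\Delta^2,\qquad0\le\varepsilon\le1. \tag{10}$$
Hence $H\le\frac12\int_0^1\mathcal I_\varepsilon^{1/2}d\varepsilon\lesssim\Delta$.

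For the lower bound we may assume $\Delta\le\delta^7$, where $\delta=\delta(B)$ will be small. Indeed, replacing $m$ by $tm$ with $t<1$ is a thinning and cannot increase $H$, while $\Delta$ tends continuously to zero with $t$.

*Step 1: an elementary inequality.* Every positive $C^2$ function $p$ on $[0,1]$ satisfies
$$\int_{1/3}^{2/3}\frac{p'^2}{p}\lesssim\big(\sqrt{p(1)}-\sqrt{p(0)}\big)^2+J,\qquad J=\int_0^1\frac{p''^2}{p}. \tag{11}$$
To see this, let $\bar p=\max p$. The functions $p$ and $p'$ differ from the linear interpolant and its slope by at most $\sqrt{\bar pJ}$. If $J\le\bar p/100$, then $p\ge\bar p/5$ on the middle third, and (11) follows.

Otherwise put $\chi=\varepsilon(1-\varepsilon)$ and $J_1=\int\chi^4p'^4/p^3$. Integration by parts (cf. Lions and Villani, 1995) gives
$$J_1=\int\frac{2\chi^3\chi'p'^3+\frac32\chi^4p'^2p''}{p^2}\le2J_1^{3/4}\bar p^{1/4}+\tfrac32\sqrt{J_1J}.$$
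So $J_1\lesssim J$, and $\int\chi^2p'^2/p\le\sqrt{J_1\bar p}\lesssim J$.

*Step 2: the second derivative.* Use the canonical coefficients at $\varepsilon$, and put $\omega(s)^2=\|q(s,\cdot)\|^2+|b(s)|^2$. The square of (4) is a bounded number of operators (5). Their kernels are products of two coefficients which share zero, one or two variables in $S$. Therefore
$$\sum_x\frac{p_\varepsilon''(x)^2}{p_\varepsilon(x)}\lesssim\Delta^4+\int(\eta^4+\omega^4)\,dm+\iint q^4\,dm\,dm. \tag{12}$$
Let $w(s)=\|k(s,\cdot)\|_-$, which is $O(1)$. The identity $k(s,\cdot)=(I+C)q(s,\cdot)+(b+aA)a(s)$ at $\varepsilon$ gives $\omega+\Delta\asymp w+\Delta$. By (3),
$$|q(s,t)-k(s,t)|\lesssim w(s)+w(t)+\Delta,\qquad|\eta-\ell|\lesssim w+\Delta .$$
In particular $\omega$, $\eta$ and $q$ are bounded. Define
$$E_1=\{w>\delta^3\},\qquad E_2=\{|\ell|>\delta^2\}\setminus E_1,$$
$$E_3=\{(s,t):|k(s,t)|>\delta,\ s,t\notin E_1\cup E_2\}.$$
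Summing (11) over $x$, and using (10) and (12), we obtain
$$\Delta^2\lesssim H^2+\delta^2\Delta^2+m(E_1)+m(E_2)+m^{\otimes2}(E_3). \tag{13}$$
It remains to show that the three masses are $O_\delta(H^2)$.

*Step 3: rare events.* On the three sets we have $\omega\gtrsim\delta^3$, $|\eta|\gtrsim\delta^2$ and $|q|\gtrsim\delta$, respectively. By Markov's inequality their masses are $O(\delta^8)$, and every row of $E_3$ has mass $O(\delta^4)$.

Let $U$ count the points in $E_2\cap\{\ell>0\}$. Its means under the two models have ratio at least $e^{\delta^2}$. Since $EU(U-1)\lesssim\delta^4EU$, we have $P(U\ge1)=(1+O(\delta^4))EU$ under each model. Comparing these probabilities gives $H^2\gtrsim\delta^4m(E_2\cap\{\ell>0\})$.

The same argument applies to the number of unordered pairs of points in $E_3\cap\{k>0\}$. Here the ratio of means is at least $e^{\delta-2\delta^2}$, and the bound on the rows controls pairs sharing a point. The negative parts are symmetric.

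This completes the proof when $k=0$, since $E_1$ is then empty. In general,
$$(x(s)+1)\,p_i(x+\delta_s)=m(s)\rho_i(s)\,p_i^s(x),$$
where the reduced Palm law $p_i^s$ has parameters $(\mu_i+c_i(s,\cdot),c_i)$. Compare both Palm laws with the model $(\mu_0+c_1(s,\cdot),c_0)$. For $s\in E_1$, its distance from $p_0^s$ is $\gtrsim\delta^3$ by the case $k=0$. Its distance from $p_1^s$ is $O(\Delta)$ by the upper bound. So the squared distance between the Palm laws is $\gtrsim\delta^6$.

Each Palm law gives probability $O(\delta^8)$ to $\{x(E_1)>0\}$. Restricting the sum defining $H^2$ to patterns with exactly one point in $E_1$ therefore gives
$$H^2\ge\int_{E_1}\sum_{x:\,x(E_1)=0}\Big(\sqrt{\rho_1(s)p_1^s(x)}-\sqrt{\rho_0(s)p_0^s(x)}\Big)^2dm(s)\gtrsim\delta^6m(E_1).$$
Now (13) finishes the proof. □

## 4 Prediction and tail events

We return to σ-finite $m$. Let $\mathcal F_n$ be generated by $X$ outside $S_n$, and let $\mathcal T=\bigcap_n\mathcal F_n$. Put
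$$\mathcal H=\{u\in\ell^2:au\in L^2(m)\}^\perp .$$

**Theorem 1.** *Under (1), $\mathcal T$ agrees up to null sets with the σ-field generated by $u\cdot W$, $u\in\mathcal H$. These variables are also functions of the companion $Z$.*

*Proof.* In $\ell^2\oplus L^2(m)$, the orthogonal complement of the pairs $(a^*\varphi,\varphi)$ consists of the pairs $(u',-au')$ with $au'\in L^2(m)$. So for $u\in\mathcal H$ there are test functions with $a^*\varphi_j\to u$ and $\|\varphi_j\|\to0$. Then $Z(\varphi_j)-EZ(\varphi_j)\to u\cdot W$ in $L^2$, which is the last assertion.

For any fixed $n$ we may set $\varphi_j=0$ on $S_n$ without affecting these limits. By (7),
$$E\operatorname{Var}(u\cdot W\mid\mathcal F_n)\lesssim|u-a^*\varphi_j|^2+\|\varphi_j\|^2\to0 .$$
Here (7) is first applied on the support of $\varphi_j$, with $a$ truncated to finitely many coordinates; its proof does not require $S$ to be finite. Removing the truncation is legitimate because the joint law of $W$ and the pattern on that support converges in total variation. Thus $u\cdot W$ is tail measurable.

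Conversely, let $E\in\mathcal T$. By Kolmogorov's zero-one law, $F(W)=P(E\mid W)$ is 0 or 1. If $au\in L^2(m)$, then $\int\Lambda(e^{au/2}-1)^2dm<\infty$ almost surely. This condition makes the Poisson laws with intensities $\Lambda$ and $\Lambda e^{au}$ equivalent (Brown, 1971). Hence $F(W+u)=F(W)$ almost surely for each $u$ in a dense subspace of $\mathcal H^\perp$. So $F$ depends only on the coordinates of $W$ in $\mathcal H$. □

Write $a=a^\infty+a^\circ$ for the components in $\mathcal H$ and $\mathcal H^\perp$, and correspondingly $c=c^\infty+c^\circ$. By Theorem 1, the conditional law of $X$ given $\mathcal T$ is log Gaussian Cox with parameters
$$(y,c^\circ),\qquad y=\mu+a^\infty\cdot W. \tag{14}$$
By the last assertion of the theorem, $c$ and $c^\circ$ have the same kriging variance.

The next lemma does not require (1).

**Lemma 2.** *Deleting a set $F$ in which both processes have finite expected counts affects neither equivalence nor singularity. If the sets $S_n$ are of this kind and both laws are trivial on $\mathcal T$, then the laws are equivalent or singular.*

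*Proof.* Fix a finite Poisson process on $F$ whose intensity measure is equivalent to $m$ on $F$. Since $\Lambda_i>0$, the law $P_i$ is equivalent to the product of this Poisson law and the law of $X_i$ outside $F$. This proves the first claim.

It also shows that the set where the absolutely continuous part of $P_1$ has positive $P_0$-density depends, up to $P_0$-null sets, only on the pattern outside $F$. That set is therefore a tail event. So either $P_0\ll P_1$ or the laws are singular, and we conclude by symmetry. □

## 5 Equivalence and singularity

**Theorem 2.** *Suppose both models satisfy (1). If $Z_0$ and $Z_1$ are equivalent, then $X_0$ and $X_1$ are equivalent. Otherwise $X_0$ and $X_1$ are singular.*

*Proof. Equivalence.* Suppose that the companions are equivalent. Given $Z_i$, the process $X_i$ is log Gaussian Cox with covariance $T_i$ and intensity function $e^{\hat y_i}$, where
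$$\hat y_i=E[Y_i\mid Z_i]+v_i/2 .$$
Regard $\hat y_0$ and $\hat y_1$ as functions of the same observation $Z$, distributed as $Z_0$. It suffices to show that the two conditional laws are equivalent for almost every $Z$.

If we condition only on $Z$ in $S_n$, the difference of the predictors of $Y_i+v_i/2$ is
$$R_1(\bar\mu_1-\bar\mu_0)+R_1kR_0(Z-\bar\mu_0),$$
and the difference of the conditional covariances is $R_1kR_0$. Here the operators belong to $S_n$. By the Feldman–Hájek conditions, the expected squared norm of the first difference and the norm of the second are bounded in $n$. Fatou's lemma yields
$$E\|\hat y_1-\hat y_0\|^2+\|T_1-T_0\|^2<\infty .$$
The variables $\hat y_i(s)$ are jointly Gaussian with bounded means and variances. Consequently, almost surely,
$$\int(\hat y_1-\hat y_0)^2(e^{\hat y_0}+e^{\hat y_1})\,dm+\iint(T_1-T_0)^2(s,t)\,e^{\hat y_0(s)+\hat y_0(t)}\,dm\,dm<\infty. \tag{15}$$

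In particular, $F=S_n\cup\{|\hat y_1-\hat y_0|>1\}$ has finite expected counts under both conditional laws. Outside $F$, these laws satisfy a bound (1) relative to the reference measure $e^{\hat y_0}m$. Apply Proposition 2 on increasing windows. By (15), their Hellinger distance outside $F$ is less than 1 for large $n$. By Lemma 2 they are not singular.

Finally, $T_i\le I$ as an operator. If $T_i=\tilde a_i\tilde a_i^*$, then $\tilde a_iu\in L^2(m)$ for all $u$. Almost surely, $\tilde a_iu\in L^2(e^{\hat y_i}m)$ for all $u$ in a countable dense set. By Theorem 1 both conditional laws are tail trivial, and by Lemma 2 they are equivalent.

*Singularity.* Suppose that $P_0$ and $P_1$ are not singular. We show that $\Delta<\infty$. By symmetry the companions are then equivalent.

*Step 1: conditioning on the tail.* Let $f_i^n$ and $f_i$ be the densities of $P_i$ with respect to $\bar P=(P_0+P_1)/2$ on $\mathcal F_n$ and $\mathcal T$, respectively. The measure $P_*=\min(f_0,f_1)\bar P$ on $\mathcal T$ is nonzero and is dominated by both laws. By Theorem 1, both fields $y_0,y_1$ in (14) may be defined as tail measurable functions of the pattern.

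By reverse martingale convergence, $f_i^n\to f_i$ in $L^1(\bar P)$. On $\{f_0f_1>0\}$, the total variation distance on $\mathcal F_n$ between the two conditional laws given $\mathcal T$ is at most
$$\bar E\big[\,|f_0^n/f_0-f_1^n/f_1|\ \big|\ \mathcal T\big].$$
This tends to zero in $P_*$-measure, and the distance is monotone in $n$. Thus, $P_*$-almost everywhere, the distance outside $S_n$ between the models $(y_0,c_0^\circ)$ and $(y_1,c_1^\circ)$ tends to zero. Fix such a pair $(y_0,y_1)$.

For a large constant $B_1=B_1(B)$, the set $\{|y_1-y_0|>B_1\}$ has finite $(e^{y_0}+e^{y_1})m$-measure. Suppose for instance that $\{y_1-y_0>B_1\}$ had infinite measure. Outside any $S_n$ we could thin the points in this set so that the expected count under model 1 is one. The count would then be positive with probability at least $(1+e^B)^{-1}$ under model 1, and at most $e^{B/2-B_1}$ under model 0. This is a contradiction.

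Put
$$F=S_n\cup\{|y_1-y_0|>B_1\},\qquad w=e^{-2|y_0|-2|y_1|},\qquad\|\varphi\|_w^2=\int\frac{\varphi^2}{w}\,dm+|a_0^{\circ*}\varphi|^2,$$
and use $\|\cdot\|_w$ also for the tensor norm. On $U=S_j\setminus F$, thin both processes with retention probability $we^{-y_0}\le1$. The results have reference measure $w1_Um$ and bounded means $0$ and $y_1-y_0$. Denote their kriging variances by $v_i^U$. If $n$ is large, Proposition 2 gives, for all $j$ and all $\varphi,\theta$ supported in $U$ and $U^2$,
$$\Big|\iint k^\circ\theta\,dm\,dm\Big|\le\tfrac12\|\theta\|_w,\qquad\Big|\int\big(y_1-y_0+\tfrac12(v_1^U-v_0^U)\big)\varphi\,dm\Big|\le\tfrac12\|\varphi\|_w, \tag{16}$$
where $k^\circ=c_1^\circ-c_0^\circ$.

*Step 2: restoring $F$ and removing the weight.* Below, $L$ denotes finite quantities which may depend on $(y_0,y_1)$ but not on the test function or kernel. Since $\int_Fw(1+|y_1-y_0|)^2dm<\infty$,
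$$\int_F(1+|y_1-y_0|)\,|\varphi|\,dm\le L\|\varphi\|_w. \tag{17}$$
Hence multiplication by $1_{S\setminus F}$ is bounded for $\|\cdot\|_w$. Taking $\theta=\varphi\otimes\varphi$ in (16), and using (17), gives $|a_1^{\circ*}\varphi|\le L\|\varphi\|_w$. So $|\int k^\circ(s,t)\varphi(t)\,dm(t)|\le L\|\varphi\|_w$ for all $s$. Also $\int_F\|\theta(s,\cdot)\|_w\,dm(s)\le L\|\theta\|_w$. Splitting $S^2$ according to $F$, we conclude that
$$\Big|\iint k^\circ\theta\,dm\,dm\Big|\le L\|\theta\|_w$$
for every test kernel.

The integrals $E_*w(s)^{-2}$ with respect to $P_*$ are bounded in $s$, because each $y_i$ has a law dominated by its Gaussian law. Integrate the last display over a set of positive $P_*$-measure on which $L$ is bounded. This shows that $k^\circ$ has finite norm $\|\cdot\|_-$ relative to $c_0^\circ$ and $m$. By symmetry the same holds relative to $c_1^\circ$.

The norms $\|\cdot\|_+$ of $c_0^\circ$ and $c_1^\circ$ are therefore equivalent. They remain so, with the same factor, when $m$ is replaced by the smaller measure $w1_Um$. Choose a decomposition (3) of $k^\circ$, with $a=a_0^\circ$, of finite size for $m$. Its size for $w1_Um$ is no larger. Applying Lemma 1(b) to both measures, we find that $v_1^U-v_0^U-(v_1-v_0)$ is bounded in $L^2(w1_Um)$, uniformly in $j$. With $z_i=y_i+v_i/2$, (16) and (17) now give
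$$\Big|\int(z_1-z_0)\varphi\,dm\Big|\le L\|\varphi\|_w \tag{18}$$
for every test function.

*Step 3: the tail components.* Fix a set of $P_*$-measure $\alpha>0$ on which $L$ in (18) is bounded. In this step constants may depend on the two models. Enlarge $\|\cdot\|_w$ by replacing $a_0^\circ$ with $a_0$. We still have $E_*\|\varphi\|_w^2\lesssim\|\varphi\|_+^2$, and likewise for kernels.

By (18) and Markov's inequality, the Gaussian variable $\int(z_1-\bar\mu_0)\varphi\,dm$ is $O(\|\varphi\|_+)$ with $P_1$-probability at least $\alpha/2$. Its mean and standard deviation are therefore $O(\|\varphi\|_+)$. This proves that $\|\bar\mu_1-\bar\mu_0\|_-<\infty$ and that $|a_1^{\infty*}\varphi|\lesssim\|\varphi\|_+$.

It follows that (18) also holds for $u_1-u_0$, where $u_i=z_i-\bar\mu_i$. For a symmetric test kernel write $\theta[u]=\iint\theta(s,t)u(s)u(t)\,dm\,dm$. On the chosen set,
$$|\theta[u_1]-\theta[u_0]|\lesssim\|\theta u_0\|_w+\|\theta\|_w,$$
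and
$$E_*\|\theta u_0\|_w^2\lesssim\|\theta a_0\|^2+\|a_0^*\theta a_0\|^2\le\|\theta\|_+^2 .$$
Under $P_i$, the variable $\theta[u_i]$ has mean $\iint\theta c_i^\infty$ and variance $2\|a_i^{\infty*}\theta a_i^\infty\|^2\lesssim\|\theta\|_+^2$.

By Markov's inequality there is a point of the chosen set at which $\theta[u_1]-\theta[u_0]$ and both deviations from the means are $O(\|\theta\|_+)$. Hence $\|c_1^\infty-c_0^\infty\|_-<\infty$. Together with Step 2 this gives $\|k\|_-<\infty$, and so $\Delta<\infty$. □

**Corollary.** *Suppose both models satisfy (1) and $C_0,C_1$ are bounded operators on $L^2(m)$, as is the case when $\sup_s\int|c_i(s,t)|\,dm(t)<\infty$. Then $X_0$ and $X_1$ are equivalent if*
$$\int\Big(\log\frac{\rho_1}{\rho_0}\Big)^2dm+\iint\Big(\log\frac{g_1}{g_0}\Big)^2dm\,dm<\infty,$$
*and singular otherwise.*

*Proof.* The norms $\|\cdot\|_-$ are equivalent to $L^2$ norms. If $\|k\|<\infty$, Lemma 1(b) with $q=k$ gives $\bar\mu_1-\bar\mu_0-\ell\in L^2(m)$. □

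The dichotomy itself needs no condition on the means.

**Theorem 3.** *Two log Gaussian Cox processes on $(S,m)$ with bounded variance functions and arbitrary real measurable mean functions are either equivalent or singular.*

*Proof.* Let $B$ bound the variances. Suppose that $\{\mu_1-\mu_0>r\}$ has infinite $\rho_1m$-measure for every $r$. Choose a retention probability $f$, supported in this set, with $\int f\rho_1dm=e^{r/2}$. Then $\int f\rho_0\,dm\le e^{(B-r)/2}$. By Jensen's inequality, $\int f\Lambda_1dm\ge e^{r/2+V}$, where $V$ is Gaussian with mean at least $-B/2$ and variance at most $B$. As $r\to\infty$, the probability that the thinned pattern is empty tends to one under $P_0$ and to zero under $P_1$. So the laws are singular. The same holds with the models interchanged.

In the remaining case, some set $\{|\mu_1-\mu_0|>r\}$ has finite expected counts under both laws. Delete it by Lemma 2, take $e^{\mu_0}m$ as the reference measure, and apply Theorem 2. □

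## 6 Examples

*Example 1:* The variance bound cannot be dropped. Let $m$ be counting measure on $\mathbb N$, and let $Y_i(n)=nW_1+i$ for $i=0,1$. Both laws give positive probability to the empty pattern, so they are not singular. On $\{W_1>0\}$ we have $\log X_i(n)-nW_1\to i$. The event that $\log X(n)-nt\to0$ for some $t>0$ thus has probability $\frac12$ under $P_0$ and $0$ under $P_1$. So the laws are not equivalent either.

*Example 2:* The function $\bar\mu$ lies between $\mu$ and $\log\rho$, and neither can replace it in Theorem 2.

First let $m(\{n\})=1/n$ on $\mathbb N$, and let the $Y_i(n)$ be independent with constant mean and variance $i+1$. By the Corollary, the processes are equivalent if $\rho_0=\rho_1$ and singular if $\mu_0=\mu_1$.

Next let $Y_i(s)=\mu_i(s)+\sqrt{i+1}\,W_1\cos s$ on the real line, with $\mu_0=0$. Here $v_0=v_1=0$, and the processes are equivalent if $\mu_1=0$. If instead $\rho_0=\rho_1$, they are singular, because $\cos^2s$ is not the sum of an $L^2$ function and a multiple of $\cos s$.

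*Example 3:* Add the trend $h(s)=(1+|s|^2)^{-\alpha/2}$, $0<\alpha<2$, to a stationary planar field with spectral density $f$. Then $\|h\|_-^2$ is comparable to $\int|\hat h(\omega)|^2(1+f(\omega))^{-1}d\omega$. The transform $\hat h$ is of order $|\omega|^{\alpha-2}$ at the origin and decays exponentially.

For the exponential correlation function $f$ is bounded, so the trend is detectable with certainty exactly when $\alpha\le1$. For the hyperbolic correlation function $(1+|s|)^{-1}$ of Møller *et al.* (1998, Table 1), $f$ is of order $|\omega|^{-1}$ at the origin. The condition then becomes $\alpha\le\frac12$. In all other cases the laws with and without the trend are equivalent.

## Appendix: Proof of inequality (9)

The idea is that adding a point to the pattern, and compensating by a change of intensity, translates the posterior. We use this to recover $k$ from conditional cumulants which a second sample can estimate.

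**A.1 Conditioning on half of the pattern:** Split $X$ into $X'$ and $X''$ by fair coins. Throughout the Appendix $\Lambda=e^Y/2$, and $Q$ is (6) with the canonical coefficients, formed from $X'$ and this $\Lambda$. Let $Q^0(W)$ be (6) for the coefficients with $\eta=b=q=0$; these exist because $a$ is invertible. Let $\mathcal I_x$ be the conditional variance of the score $E[Q^0\mid X',X'']$ given $X'=x$. Then $E\mathcal I_{X'}\le\mathcal I$.

Fix $x$. Write $\langle\cdot\rangle$ for posterior expectation given $X'=x$, and put
$$\nu=\langle\Lambda\rangle m,\qquad M=\Lambda/\langle\Lambda\rangle .$$
*Until A.6, all integrals, norms and adjoints, as well as $C$ and $R$, refer to $\nu$.* The coefficients of $Q$ are unchanged. Set
$$L_r=\eta(r)+b(r)\cdot W+N(q(r,\cdot)),$$
$$G_x=\langle Q^2\rangle+\int\langle M(r)^2L_r^2\rangle\,d\nu(r)+\|q\|^2+\|b\|^2+\|A\|^2 .$$
We shall prove that, for all $K$ larger than a constant depending on $B$,
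$$\|RkR\|\le O_K(\mathcal I_x^{1/2})+O(K^{-1/2}G_x^{1/2}). \tag{19}$$

Put $\mathcal E_\xi=e^{\xi\cdot W}/\langle e^{\xi\cdot W}\rangle$ and $\langle F\rangle_\xi=\langle F\mathcal E_\xi\rangle$, so that $M(s)=\mathcal E_{a(s)}$. Real tilts preserve the posterior Hessian. By (7), the covariance of $W$ is thus at most $I$ under every real tilt. Hence, for real vectors,
$$|\log(\mathcal E_\xi\mathcal E_{\xi'}/\mathcal E_{\xi+\xi'})|\le|\xi||\xi'| .$$
Also $|\mathcal E_\xi|\le2\mathcal E_{\operatorname{Re}\xi}$ if $|\operatorname{Im}\xi|\le1$, since $\cos t\ge1-t^2/2$.

Call a complex vector $\xi$ *admissible* if $|\xi|\le\varrho$ and $|\operatorname{Im}\xi|\le1$. Let $\xi,\xi'$ be admissible, with $\xi'$ real. If $\langle\Phi\rangle_\xi=0$ and $\nabla\Phi=u+a^*\psi$, then
$$\langle|\Phi|^2\rangle_{\xi'}\lesssim_\varrho\Big\langle|u|^2+\int|\psi|^2M^{-1}d\nu\Big\rangle_{\xi'}. \tag{20}$$
Indeed, (7) bounds the variance under $\xi'$, and $|\langle\Phi\rangle_{\xi'}|^2\le\langle|\mathcal E_\xi|^2/\mathcal E_{\xi'}\rangle\operatorname{Var}_{\xi'}\Phi$.

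**A.2 Cumulants:** Let each of $f_1,\dots,f_n$ be one of the fields $Y$ and $M$. For $t\in S^n$ define the Appell product (cf. Avram and Taqqu, 1987)
$$[t]_\xi=\frac{\partial^n}{\partial\alpha_1\cdots\partial\alpha_n}\,\frac{\exp\sum_i\alpha_if_i(t_i)}{\langle\exp\sum_i\alpha_if_i(t_i)\rangle_\xi}\bigg|_{\alpha=0}.$$
It is a polynomial in the $f_i(t_i)$, and differentiation with respect to $f_i(t_i)$ deletes the $i$th argument. The quantity $\langle F[t]_\xi\rangle_\xi$ is the joint cumulant $\operatorname{cum}_\xi(F,f_1(t_1),\dots,f_n(t_n))$. In particular $\langle[t]_\xi\rangle_\xi=0$ for $n\ge1$.

**Lemma 3.** *Let $n\ge0$, and let $\xi'$ be real and admissible.*

*(a) If $\xi$ is admissible and $\Phi=\int\tau(t)[t]_\xi\,d\nu^n$, then $\langle|\Phi|^2\rangle_{\xi'}\lesssim_{n,\varrho}\|\tau\|^2$.*

*(b) Let $\xi(s)=\alpha a(s)+u(s)$ be admissible for all $s$, where $|\alpha|\le\varrho$ and $|\int\varphi u\,d\nu|\le\kappa\|\varphi\|$ for all $\varphi$. If*
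$$\Phi=\int\tau(s,t)\big(\mathcal E_{\xi(s)}[t]_{\xi(s)}-[t]_0\big)\,d\nu^{n+1},$$
*then $\langle|\Phi|^2\rangle_{\xi'}\lesssim_{n,\varrho}(1+\kappa)^2\|\tau\|^2$.*

*Proof.* We use induction on $n$, simultaneously for all $\varrho$.

(a) The case $n=0$ is trivial. Otherwise $\nabla\Phi=\sum_ia^*\psi_i$, where $\psi_i(r)$ is $1$ or $M(r)$ times the function of order $n-1$ obtained by freezing $t_i=r$. Since $M(r)^{\pm1}\mathcal E_{\xi'}\lesssim_\varrho\mathcal E_{\xi'\pm a(r)}$, the claim follows from (20) and the induction hypothesis.

(b) Here $\langle\Phi\rangle=0$. Differentiating the Appell products gives terms which are handled by induction as in (a). The remaining term of the gradient is
$$\alpha a^*\psi+\int\psi u\,d\nu,\qquad\psi(s)=\mathcal E_{\xi(s)}\int\tau(s,t)[t]_{\xi(s)}\,d\nu^n(t).$$
Its contribution to (20) is at most a constant times $\int\langle(\kappa^2+M(s)^{-1})|\psi(s)|^2\rangle_{\xi'}\,d\nu(s)$. Part (a) bounds this by the required amount. □

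By duality, with norms taken in $t$ and in $(s,t)$ respectively,
$$\|\operatorname{cum}_\xi(F,f_1(t_1),\dots,f_n(t_n))\|\lesssim_{n,\varrho}\langle|F|^2\rangle^{1/2}, \tag{21}$$
$$\|(\operatorname{cum}_{\xi(s)}-\operatorname{cum}_0)(F,f_1(t_1),\dots,f_n(t_n))\|\lesssim_{n,\varrho}(1+\kappa)\langle|F|^2\rangle^{1/2}. \tag{22}$$

**A.3 Translating the posterior:** Let $\Pi_l$ and $\Pi_h$ be the spectral projections of $C$ for $[0,K]$ and $(K,\infty)$. Put $a_l=\Pi_la$, $a_h=\Pi_ha$ and $c_l(s,t)=a_l(s)\cdot a(t)$. Then $|a_l(s)|,|a_h(s)|\le\sqrt B$. Since $K\Pi_h\le C$,
$$\|\Pi_h(s,\cdot)\|^2=\Pi_h(s,s)\le B/K. \tag{23}$$

For a positive function $f$ and a pattern $x'$, consider the probability density proportional to
$$\exp\Big(\xi\cdot W-\tfrac12|W|^2-\int fM\,d\nu\Big)\prod_t\Lambda(t)^{x'(t)}.$$
Let $\zeta(\xi,f,x')$ be the expectation under this density of $Q$, formed with $N=x'-fM\nu$. For $\xi=0$ it is a score, so it is also the expectation of $Q^0$. Integration by parts shows that
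$$W-\xi-N(a)\quad\text{has mean zero} \tag{24}$$
under each of these densities.

Let $\mathcal D_r=-\nu(r)^{-1}\partial/\partial f(r)$, and define
$$\Xi(\xi,r)=\mathcal D_r\zeta(\xi,f,x)\big|_{f=1}=\operatorname{cum}_\xi(Q,M(r))+\langle M(r)L_r\rangle_\xi,$$
$$\Theta_z(s,r)=\mathcal D_r\big[\zeta(0,fe^{-zc_l(s,\cdot)},x+\delta_s)-\zeta(0,f,x)\big]_{f=1}. \tag{25}$$

For real $z$, substitute $W+za_l(s)$ for $W$ in the first expectation in (25). The density becomes the one indexed by $(\xi_z(s),f,x)$, where $\xi_z=a-za_l$, and $N$ becomes $N+\delta_s$. By (6), $Q$ increases by
$$(zAa_l(s)+b(s))\cdot W+N\big(q(s,\cdot)+z\,ba_l(s)\big)$$
plus a term independent of $W$ and $f$. By (24), the expected increase is, up to a term independent of $f$, the expectation of $N(\gamma_z(s,\cdot))$, where
$$\gamma_z=q+ba^*+za_l(Aa^*+b^*).$$

Again by (24), applying $\mathcal D_r$ at $f=1$ to the expectation of $N((I+C)\psi)$ gives
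$$(\Gamma_\xi\psi)(r)=\psi(r)\langle M(r)\rangle_\xi+\operatorname{cum}_\xi\Big(\int\psi\,(Y-M)\,d\nu,\ M(r)\Big).$$
With $\psi_z=\gamma_zR$ we have thus proved
$$\Theta_z(s,r)=\Xi(\xi_z(s),r)-\Xi(0,r)+\big(\Gamma_{\xi_z(s)}\psi_z(s,\cdot)\big)(r). \tag{26}$$

The right side is holomorphic on $\Omega=\{|\operatorname{Re}z|<2,\ |\operatorname{Im}z|<B^{-1/2}\}$. By Lemma 3(a), $\int\psi(Y-M)\,d\nu$ has variance $O(\|\psi\|^2)$. Hence by (21) the operators $\Gamma_{\xi_z(s)}$ have norm $O(1)$. Also $\|\psi_z\|^2\lesssim KG_x$. Applying (22) with $\kappa=O(\sqrt K)$ to the remaining terms, we get
$$\sup_{z\in\Omega}\|\Theta_z\|\lesssim(KG_x)^{1/2}. \tag{27}$$

**A.4 Derivatives at $z=0$:** For $j\ge1$ and $t\in S^j$, let $\zeta_j(x';t)=\mathcal D_{t_1}\cdots\mathcal D_{t_j}\zeta(0,f,x')|_{f=1}$. This equals $\operatorname{cum}_\xi(Q^0,M(t_1),\dots,M(t_j))$, with $\xi=0$ for $x'=x$ and $\xi=a(s)$ for $x'=x+\delta_s$. We claim that
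$$\|\zeta_j(x;t)\|+\|\zeta_j(x+\delta_s;t)-\zeta_j(x;t)\|\lesssim_j\mathcal I_x^{1/2}. \tag{28}$$

Pairing either kernel with $\tau$ gives $\langle Q^0\Phi\rangle$. Here $\Phi$ is as in Lemma 3, with all $f_i=M$, and with $\xi=0$ or $\xi(s)=a(s)$. So $\Phi$ is a centred polynomial in $M$. Given $W$, the process $X''$ is Poisson with intensity measure $M\nu$. Hence there is a polynomial $\hat\Phi(X'')$ with conditional mean $\Phi$. The Poisson chaos expansion (Last and Penrose, 2011) gives
$$E[\hat\Phi^2\mid W]=\sum_{i=0}^{j+1}\frac1{i!}\int\Phi^{(i)}(r_1,\dots,r_i)^2\,M(r_1)\cdots M(r_i)\,d\nu^i,$$
where $\Phi^{(i)}$ arises by applying $\nu(r)^{-1}\partial/\partial M(r)$ for $r=r_1,\dots,r_i$.

Each differentiation freezes one variable of $\tau$ and leaves a sum of functions of the forms in Lemma 3. The factor $M(r_1)\cdots M(r_i)$ is comparable to a bounded real tilt. So $E[\hat\Phi^2\mid X'=x]\lesssim_j\|\tau\|^2$. Since $\langle Q^0\Phi\rangle$ is the conditional covariance of $\hat\Phi$ with the score, (28) follows.

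We deduce that, for every $n\ge0$,
$$\|\partial_z^n\Theta_z|_{z=0}\|\lesssim_{n,K}\mathcal I_x^{1/2}. \tag{29}$$
For $n=0$ this is contained in (28). For $n\ge1$, the chain rule in (25) gives a linear combination of kernels
$$c_l(s,r)^{n_0}\int\prod_{i=1}^jc_l(s,t_i)^{n_i}\;\zeta_{j+1}(x+\delta_s;r,t)\,d\nu^j(t),$$
where $n_0\ge0$, the other exponents are positive, and $\sum n_i=n$. Each positive entrywise power of $c_l$ has entries, row norms and operator norm $O_{n,K}(1)$, the last by Schur's product inequality.

Write $\zeta_{j+1}(x+\delta_s;\cdot)$ as $\zeta_{j+1}(x;\cdot)$ plus a difference. For the difference, use the Cauchy–Schwarz inequality in $t$ and (28). For $\zeta_{j+1}(x;\cdot)$ with $j\ge1$, use the operator norm in $t_1$ and the Cauchy–Schwarz inequality in the other $t_i$. If $j=0$, then $n_0\ge1$, and we integrate $c_l(s,r)^{2n_0}$ over $s$. This proves (29).

Compose $\Theta$ with a conformal map from the unit disc onto $\Omega$ which fixes $0$. Evaluate the Taylor series at the preimage of $1$. Truncate it at an order depending on $K$ and $B$, so that the remainder is at most $K^{-1}\sup_\Omega\|\Theta_z\|$. By (27) and (29),
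$$\|\Theta_1\|\le O_K(\mathcal I_x^{1/2})+O(K^{-1/2}G_x^{1/2}). \tag{30}$$

**A.5 The value at $z=1$:** Here $\xi_1(s)=a_h(s)=\int\Pi_h(s,t)a(t)\,d\nu(t)$. Differentiating a cumulant with respect to $\xi$ in the direction $a(t)$ appends the argument $Y(t)$. We need three estimates.

First, integrating such derivatives along the segment from $0$ to $a_h(s)$, and using (21) and (23), gives
$$\|\Gamma_{a_h(s)}-\Gamma_0\|_{\rm op}\lesssim K^{-1/2}. \tag{31}$$

Second, with $\Pi_l$ acting on the variable $s$,
$$\|\Pi_l[\Xi(a_h(s),r)-\Xi(0,r)]\|\lesssim K^{-1/2}G_x^{1/2}. \tag{32}$$
Indeed, the first-order Taylor term is linear in $a_h(s)$ and is annihilated by $\Pi_l$. The remainder is
$$\int_0^1(1-\alpha)\iint\Pi_h(s,t)\Pi_h(s,t')\,\Xi''(\alpha a_h(s);r,t,t')\,d\nu(t)\,d\nu(t')\,d\alpha,$$
where $\Xi''$ is $\Xi$ with the arguments $Y(t),Y(t')$ appended.

By (21), $\|\Xi''(0;\cdot)\|\lesssim G_x^{1/2}$. Apply the contraction $\Pi_h$ in $t$, and then the Cauchy–Schwarz inequality and (23) in $t'$. This part contributes $O(K^{-1/2}G_x^{1/2})$. By (22), the difference $\Xi''(\alpha a_h(s);\cdot)-\Xi''(0;\cdot)$ has norm $O((KG_x)^{1/2})$ in its four variables. Using (23) in both $t$ and $t'$ gains a factor $B/K$. This proves (32).

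Third,
$$\|\Gamma_0^{-1}\|_{\rm op}\lesssim1. \tag{33}$$
To see this, let $J=\Gamma_0R$. Then $(J\gamma)(r)$ is $\mathcal D_r$ applied to the expectation of $N(\gamma)$, namely $\gamma(r)-\operatorname{Cov}(\int\gamma M\,d\nu,M(r))$. So $J$ is symmetric. For $\gamma=au$, (24) and integration by parts give
$$\int\gamma J\gamma\,d\nu=\operatorname{Cov}\Big(u\cdot W,\int\gamma M\,d\nu\Big)=|u|^2-\operatorname{Var}(u\cdot W).$$
Thus $J\le C^{-1}$. Since $\langle M(s)^{-1}\rangle\le e^B$, (7) bounds the last variance by $|u-a^*\psi|^2+e^B\|\psi\|^2$ for every $\psi$. Optimizing over $\psi$ gives $J\ge(C+e^BI)^{-1}$. Hence $0\le J^{-1}-C\le e^BI$, and $\Gamma_0^{-1}=RJ^{-1}$ is bounded as claimed.

By (3), $\Pi_l\psi_1=\Pi_lkR$, while $\|\Pi_h\psi_1\|\le\|q\|+\|b\|$. Apply $\Pi_l$ to (26) at $z=1$, and use (31)–(33). This gives
$$\|\Pi_lkR\|\lesssim\|\Theta_1\|+K^{-1/2}\big(G_x^{1/2}+\|\Pi_lkR\|\big).$$
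For large $K$ the last term can be absorbed on the left. Moreover,
$$\|\Pi_hRkR\|\le K^{-1/2}\|R^{1/2}kR^{1/2}\|\lesssim K^{-1/2}G_x^{1/2}.$$
Together with (30), this proves (19).

**A.6 Averaging over the pattern:** Norms and operators now refer to $m$ again, unless marked with $\nu$. Put $\lambda=E[\Lambda\mid X']$. Jensen's inequality gives $E\lambda(s)^{\pm2}\lesssim1$. Applying (20) to $L_r-\langle L_r\rangle_{a(r)}$ gives
$$\langle M(r)^2L_r^2\rangle\lesssim\langle M(r)L_r^2\rangle+|b(r)|^2+\|q(r,\cdot)\|_\nu^2 .$$
Furthermore, $EQ^2\lesssim G$ and $E[\Lambda(r)L_r^2]\lesssim\eta(r)^2+|b(r)|^2+\|q(r,\cdot)\|^2$. Hence $EG_{X'}\lesssim G$.

Let $\theta=\Pi k\Pi$ and $\tilde\theta=(\lambda^{-1}+C)\theta(\lambda^{-1}+C)$. For every $x$,
$$\|\theta\|^2=\iint\theta k\,dm\,dm=\iint\tilde\theta\,(R_\nu kR_\nu)\,d\nu\,d\nu .$$
Since $C\le K_0$ on the range of $\Pi$, expanding $\tilde\theta$ into four terms gives $E\|\tilde\theta\|_\nu^2\lesssim\|\theta\|^2$. By the Cauchy–Schwarz inequality and (19),
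$$\|\theta\|^2\lesssim E\|R_\nu kR_\nu\|_\nu^2\le O_K(\mathcal I)+O(G/K).$$
Taking $K$ large proves (9). □
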